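# The Price of Efficiency in Swap Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well linear swap regret can be minimized over a convex body in $\mathbb R^d$, with and without a limit on running time. Anagnostides, Farina, Fishelson, Luo, and Schneider (2026) attained regret $O(d\sqrt T)$ in polynomial time after a preprocessing step, and proved that no learner does better on the worst body. Efficiency is therefore free in the worst case. This leaves open what is achievable on easier bodies, and whether efficiency remains free there.

We show that it does not, and we determine its price. Let $\rho\sqrt T$ be the minimax *external* regret of the symmetrized body or of its polar, whichever is smaller, so that $1\le\rho\le\sqrt d$. We extend the reduction of Blum and Mansour from the simplex to every convex body, obtaining linear swap regret $O(\rho\sqrt{dT})$, and we prove that the overhead $\sqrt d$ is optimal. In polynomial time after preprocessing, we obtain $O(\rho^{1/2}d^{3/4}\sqrt T)$. Our main result is that this larger rate is optimal for efficient learners, up to a factor $d^\epsilon$, if one-way functions exist. The lower bound uses no oracles. It holds for a fixed sequence of polytopes with a polynomial-time exact linear optimization algorithm, and it survives arbitrary preprocessing. On the same polytopes, minimax external regret is also computationally unattainable.

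## 1 Introduction

In online linear optimization, a learner picks a point of a convex body $\mathcal P\subset\mathbb R^d$ in each of $T$ rounds and pays a linear loss chosen by an adversary. *External regret* compares the learner with the best single point. *$\Phi$-regret* asks for more: the learner should not wish that it had passed all its choices through some map $\phi\in\Phi$. Taking $\Phi$ to be all affine self-maps of $\mathcal P$ gives *linear swap regret* (Gordon et al., 2008).

These notions matter in games for two reasons. Players who minimize linear swap regret converge to linear correlated equilibria, which on simplices are the usual correlated equilibria. A close relative, profile swap regret, characterizes the learners that a strategic opponent cannot manipulate (Arunachaleswaran et al., 2025).

The general algorithm of Gordon et al. (2008) has regret $\tilde O(d\sqrt T)$ but is inefficient. Daskalakis et al. (2025) gave the first polynomial-time algorithm, with regret $O(d^4\sqrt T)$. Anagnostides et al. (2026) closed this gap: after a one-time preprocessing of the body, response-based approachability efficiently attains $O(d\sqrt T)$. They also proved a matching lower bound on $B_1\times B_\infty$.

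Many strategy sets are easier than $B_1\times B_\infty$. On the simplex, for instance, the rate is $O(\sqrt{dT\log d})$ (Blum and Mansour, 2007). This raises two questions. *What makes a body easy for linear swap regret? And when a body is easy, can an efficient learner take advantage of it?*

### 1.1 Our results

For a centrally symmetric body $\mathcal K$, let $\alpha(\mathcal K)$ be the least constant such that external regret $\alpha(\mathcal K)\sqrt T$ is achievable for every $T$, against linear losses bounded by $1$ on $\mathcal K$. For a general body $\mathcal P$ containing the origin, set

$$\mathcal Q=\operatorname{conv}(\mathcal P\cup-\mathcal P),\qquad \rho=\rho(\mathcal P)=\min\{\alpha(\mathcal Q),\alpha(\mathcal Q^\circ)\}\in[1,\sqrt d].$$

**Theorem 1.1.** *Every convex body admits an algorithm with linear swap regret $O(\rho\sqrt{dT})$. Conversely, for every centrally symmetric $\mathcal K\subset\mathbb R^d$ and all large $T$, every learner on $B_1^d\times\mathcal K$ can be forced to incur expected linear swap regret $\Omega(\alpha(\mathcal K)\sqrt{dT})$.*

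The two main theorems of Anagnostides et al. (2026) correspond to $\rho\le\sqrt d$ and $\mathcal K=B_\infty$. Our upper bound is a black-box reduction to $O(d)$ external regret minimizers. It gives efficient algorithms with regret $O(\sqrt{dT\log d})$ on all $\ell_p$ and Schatten balls, on polytopes with $\mathrm{poly}(d)$ vertices, and on symmetric polytopes with $\mathrm{poly}(d)$ facets.

On a general body, the optimal external regret minimizer need not be efficient. A perturbed-leader algorithm can take its place. As in Anagnostides et al. (2026), "efficient" allows a one-time preprocessing of the body.

**Theorem 1.2.** *Every convex body admits an efficient algorithm with expected linear swap regret $O(\rho^{1/2}d^{3/4}\sqrt T)$.*

This is the geometric mean of $\rho\sqrt{dT}$ and the worst-case rate $d\sqrt T$. Our main result is that efficient learners cannot do better.

**Theorem 1.3.** *Suppose that one-way functions exist, and fix $\theta\in(0,1/2]$ and $\epsilon>0$. There are centrally symmetric polytopes $\mathcal P_d\subset\mathbb R^d$ with $\alpha(\mathcal P_d)\le d^\theta$, over which linear functions can be optimized exactly in polynomial time, and on which every efficient learner can be forced to incur expected*

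$$\text{linear swap regret}\ \ge\ d^{3/4+\theta/2-\epsilon}\sqrt T,\qquad \text{external regret}\ \ge\ d^{1/4+\theta/2-\epsilon}\sqrt T.$$

*This holds for every polynomially bounded horizon $T\ge d^4$ and all large $d$.*

Up to factors $d^\epsilon$, the worst coefficient of $\sqrt T$ in linear swap regret, among bodies with parameter at most $\rho$, is therefore as follows.

| Learner | General $\rho$ | $\rho\approx1$ | $\rho=\sqrt d$ |
|---|---|---|---|
| Unrestricted | $\rho\,d^{1/2}$ | $d^{1/2}$ | $d$ |
| Efficient | $\rho^{1/2}d^{3/4}$ | $d^{3/4}$ | $d$ |

The last column was known, and it is the only point at which the two rows agree.

The statement about external regret is of independent interest. Gatmiry et al. (2025) construct a minimax-optimal regularizer for any symmetric instance, using exponential preprocessing time and space. Theorem 1.3 shows that no amount of preprocessing can in general produce a near-optimal learner of polynomial size.

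**Technical approach.** The response-based step of Bernstein and Shimkin (2015) works for any bilinear form, so the algorithm supplying those forms may be improper. A bilinear form is determined by its restrictions to the $2d$ points of a volumetric spanner. We learn each restriction with its own external regret minimizer. In each round the squared norms of their losses sum to at most one, which gives the overhead $\sqrt d$.

For Theorem 1.3, a pseudorandom generator produces a chain of labeled loss vectors. The chain has few possible explanations, yet its labels are unpredictable. The convex hull of the explanations has small minimax regret, but it has no evident optimization algorithm. We must enlarge it so that optimization becomes easy while the number of vertices stays small.

To do so, we let the loss vectors carry code symbols of keys that are already safe to reveal. If an objective correlates with many symbols of a key, list decoding recovers that key. If it correlates with few, a *decoy* vertex that does not depend on the key does at least as well. The difficulty is that decoys need decoys of their own, and adding them at each step would make the number of vertices exponential in the length of the chain. We avoid this by arranging the chain on a tree of constant depth and hiding the decoys of each subtree inside its codeword.

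## 2 Preliminaries

Throughout, $\mathcal P\subset\mathbb R^d$ is a convex body containing the origin and $\mathcal Q=\operatorname{conv}(\mathcal P\cup-\mathcal P)$. The loss set is

$$\mathcal L=\mathcal Q^\circ=\{\ell:|\langle\ell,p\rangle|\le1\text{ for all }p\in\mathcal P\}.$$

We fix a best response $\mathrm{br}(\ell)\in\arg\min_{p\in\mathcal P}\langle\ell,p\rangle$, and write $B_1^n$ for the unit $\ell_1$ ball of $\mathbb R^n$.

**Linear swap regret.** With $\phi$ ranging over the affine maps from $\mathcal P$ to itself,

$$\mathsf{LinearSwapReg}_T=\max_\phi\sum_{t=1}^T\langle\ell_t,p_t-\phi(p_t)\rangle .$$

**External regret.** Let $\mathcal K$ be a centrally symmetric body and $\|z\|=\max_{p\in\mathcal K}\langle p,z\rangle$. A learner on $\mathcal K$ faces losses in $\mathcal K^\circ$, the unit ball of this norm. Its external regret is $\mathsf{Reg}_T=\sum_t\langle\ell_t,p_t\rangle+\|\sum_t\ell_t\|$. Let $V_T$ be the minimax value and $\alpha(\mathcal K)=\sup_TV_T/\sqrt T$.

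Gradient descent in John's position gives $\alpha\le\sqrt d$, and $V_1=1$ gives $\alpha\ge1$. Multiplicative weights gives $\alpha\le\sqrt{2\ln N}$ for a polytope with $N$ vertices. Running separate learners shows that $\alpha$ is subadditive under products.

A *dyadic martingale* is a finite sum $X=\sum_{t\le n}\epsilon_tz_t$, where the $\epsilon_t$ are independent fair signs and $z_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Let $\mathfrak R_n$ be the supremum of $\mathbb E\|X\|$ over those with all $\|z_t\|\le1$. By Rakhlin et al. (2015),

$$\mathfrak R_n\le V_n\le2\mathfrak R_n.\tag{1}$$

A learner on $\mathcal K$ is *$R$-adaptive* if

$$\mathbb E\,\mathsf{Reg}_T\le R\,\mathbb E\sqrt{1+\textstyle\sum_t\|\ell_t\|^2},$$

even when $\ell_t$ may depend on $p_t$. We always take $R\ge1$.

**Efficiency.** A learner is *efficient* if it runs in randomized time $\mathrm{poly}(d,T)$ given a linear optimization oracle for $\mathcal P$ and $\mathrm{poly}(d)$ bits of advice. The advice is the output of preprocessing and may depend arbitrarily on $\mathcal P$. We assume that $\mathcal P$ has inner and outer radii of polynomial bit length. Linear optimization over $\mathcal Q$ and $\mathcal L$, and bilinear games between $\mathcal P$ and $\mathcal L$, can then be solved to high precision in polynomial time (Grötschel et al., 1993). Our computational lower bound applies to all learners implemented by randomized circuits of polynomial size.

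**One-way functions.** The assumption in Theorem 1.3 is that some one-way function is secure against polynomial-size circuits on all large input lengths. By Håstad et al. (1999), it yields a polynomial-time generator

$$G:\{0,1\}^\lambda\to\{0,1\}^\lambda\times\{\pm1\}$$

whose output on a uniform seed is indistinguishable from uniform by such circuits.

## 3 Linear swap regret minimization via external regret

This section establishes the upper bounds in Theorems 1.1 and 1.2. Proofs not given in the body of the paper appear in Appendix B.

### 3.1 Reducing linear swap regret to approachability

Let $\mathcal U$ be the set of functions $u(p,\ell)=\langle\ell,Mp+a\rangle$ with $|u|\le1$ on $\mathcal P\times\mathcal L$. Define

$$\mathsf{AppLoss}_T=\sup_{u\in\mathcal U}\Big\{\sum_{t=1}^Tu(p_t,\ell_t)-T\sup_{\ell\in\mathcal L}u(\mathrm{br}(\ell),\ell)\Big\}.$$

This is a coordinate-free counterpart of the Euclidean approachability loss of Anagnostides et al. (2026). It measures manipulability: it is the most that an opponent with utility in $\mathcal U$ earns beyond what it could earn against a best responder.

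**Lemma 3.1.** $\mathsf{LinearSwapReg}_T\le2\,\mathsf{AppLoss}_T$.

Indeed, for an affine self-map $\phi$, the function $u(p,\ell)=\frac12\langle\ell,p-\phi(p)\rangle$ lies in $\mathcal U$ and satisfies $u(\mathrm{br}(\ell),\ell)\le0$.

### 3.2 Learning bilinear forms

Our preprocessing computes volumetric spanners (Hazan and Karnin, 2016). The next lemma follows from the exchange argument of Bhaskara et al. (2023).

**Lemma 3.2.** *Let $\mathcal X\subset\mathbb R^D$ be compact and span $\mathbb R^D$. There are $x_1,\dots,x_{2D}\in\mathcal X$ and linear functions $c_1,\dots,c_{2D}$ such that every $x\in\mathcal X$ satisfies $x=\sum_ic_i(x)x_i$ and $\sum_ic_i(x)^2\le1$.*

Let $\mathcal Y$ be a centrally symmetric body. In each round of the following problem, a learner announces a bilinear form $U_t$ and then sees a finitely supported distribution $\nu_t$ on $\mathcal X\times\mathcal Y$.

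We run $2D$ copies of an external regret minimizer on $\mathcal Y^\circ$. If copy $i$ outputs $q_{t,i}$, we announce the following form and give that copy the following loss:

$$U_t(x,y)=\sum_ic_i(x)\langle q_{t,i},y\rangle,\qquad g_{t,i}=-\mathbb E_{(x,y)\sim\nu_t}[c_i(x)\,y].\tag{2}$$

**Lemma 3.3.** *If the copies are $R$-adaptive, then*

$$\mathbb E\sup_U\sum_{t=1}^T\mathbb E_{\nu_t}[U-U_t]\le R\sqrt{2D(2D+T)},$$

*where $U$ ranges over the bilinear forms with $|U|\le1$ on $\mathcal X\times\mathcal Y$.*

The form $U_t$ need not be bounded by $1$, and we never optimize over the forms that are. For forms on $\mathcal Q\times\mathcal L$, either body can play the role of $\mathcal X$. Thus a learner on $\mathcal Q$ or a learner on $\mathcal L$ suffices.

### 3.3 Response-based approachability

We use two instances of (2). The first learns forms $U_t$ on $\mathcal Q\times\mathcal L$. The second handles the affine term by learning forms $U'_t$ on $\mathcal L\times[-1,1]$, with $\mathcal Y=[-1,1]$.

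> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Obtain $U_t$ and $U_t'$, and set $u_t(p,\ell)=2U_t(p,\ell)+U'_t(\ell,1)$.
> 2. Find a pair $(p_t,\ell_t^*)$ with duality gap at most $1/T$ in the game $\min_{p\in\mathcal P}\max_{\ell\in\mathcal L}u_t(p,\ell)$.
> 3. Play $p_t$ and observe $\ell_t$.
> 4. Give the first instance the uniform distribution $\nu_t$ on $(p_t,\ell_t)$ and $(\mathrm{br}(\ell_t^*),-\ell_t^*)$.
> 5. Give the second instance the uniform distribution $\nu_t'$ on $(\ell_t,1)$ and $(\ell_t^*,-1)$.

**Theorem 3.4.** *Given an $R$-adaptive learner on $\mathcal Q$ or on $\mathcal L$, Algorithm 1 guarantees $\mathbb E\,\mathsf{AppLoss}_T=O(R\sqrt{dT})$. It is efficient whenever that learner is.*

Adaptive follow-the-regularized-leader (Orabona and Pál, 2018), with the usual regularizers, is $O(\sqrt{\log d})$-adaptive on $\ell_p$ and Schatten-$p$ balls with $p\le2$, and on polytopes with $\mathrm{poly}(d)$ vertices. Together with their polars, these give the examples after Theorem 1.1.

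### 3.4 The external regret minimizers

Both learners that we need come from smoothing the norm associated with a symmetric body $\mathcal K\subset\mathbb R^d$. Write $\alpha=\alpha(\mathcal K)$. The techniques in this subsection are known, and we include proofs to obtain the adaptive form of the bounds.

**Lemma 3.5.** *Suppose that $\psi$ is convex and that, for all $z,v$,*

$$\|z\|\le\psi(z)\le\|z\|+a_0,\qquad \psi(z+v)+\psi(z-v)-2\psi(z)\le a_1\|v\|^2.$$

*Then there is a $3\sqrt{a_0a_1}$-adaptive learner on $\mathcal K$ that plays subgradients of $\psi$.*

For example, $\psi(z)=\sqrt{1+z^2}$ gives the $3$-adaptive learner on $[-1,1]$ used in Algorithm 1. The best smoothing comes from martingale type, following Pisier (1975), Srebro et al. (2011), and Gatmiry et al. (2025).

**Lemma 3.6.** *Every dyadic martingale satisfies*

$$\mathbb E\|X\|\le2\alpha\Big(\mathbb E\sum_t\|z_t\|^2\Big)^{1/2}.\tag{3}$$

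*Consequently, there is a deterministic $5\alpha$-adaptive learner on $\mathcal K$.*

An efficient smoothing comes from Gaussian perturbations, as in Abernethy et al. (2014).

**Lemma 3.7.** *There is an efficient $O(\alpha^{1/2}d^{1/4})$-adaptive learner on $\mathcal K$.*

Inserting these two learners into Theorem 3.4 and applying Lemma 3.1 proves the upper bound of Theorem 1.1 and Theorem 1.2.

## 4 Swap deviations with polynomial dimension

Let $f:\mathcal P\to\mathbb R^D$ be a continuous feature map whose first $d$ coordinates are $p$. Following Zhang et al. (2025a), let $\Phi^f$ consist of the self-maps of $\mathcal P$ of the form $p\mapsto Mf(p)$. The learner now plays distributions $\mu_t$ on $\mathcal P$, and its regret is

$$\sup_{\phi\in\Phi^f}\sum_t\mathbb E_{p\sim\mu_t}\langle\ell_t,p-\phi(p)\rangle.$$

We apply Lemma 3.3 with $\mathcal X=f(\mathcal P)$ and $\mathcal Y=\mathcal L$. We replace the minimax step by the forecasting step of Farina and Perdomo (2026).

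**Theorem 4.1.** *Given an $R$-adaptive learner on $\mathcal Q$, one can guarantee expected $\Phi^f$-regret $O(R\sqrt{DT})$. After preprocessing, the reduction uses $\mathrm{poly}(D,T)$ time, oracle calls, and evaluations of $f$.*

In particular, regret $O(\alpha(\mathcal Q)\sqrt{DT})$ is always achievable. The bound does not depend on the norms of the features or of the matrices $M$.

## 5 A matching lower bound for unrestricted learners

The overhead in Theorem 3.4 is necessary for every geometry, once an $\ell_1$ ball is attached.

**Theorem 5.1.** *Let $\mathcal K$ be a centrally symmetric body and $J\ge1$. For all large $T$, an oblivious adversary forces every learner on $B_1^J\times\mathcal K$ to incur $\mathbb E\,\mathsf{LinearSwapReg}_T=\Omega(\alpha(\mathcal K)\sqrt{JT})$.*

If $\mathcal K\subset\mathbb R^d$ and $\alpha(\mathcal K)\ge\sqrt{\ln d}$, the minimax rate on $B_1^d\times\mathcal K$ is therefore $\Theta(\alpha(\mathcal K)\sqrt{dT})$.

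**The setup.** We use a sharpened, oblivious version of the vertex coverage adversary of Anagnostides et al. (2026). Split the first $T'\le T$ rounds into $J$ equal phases, and let $j(t)$ be the phase of round $t$. Fix $\gamma\in(0,1)$ and a random sequence $\ell_1,\dots,\ell_{T'}\in\mathcal K^\circ$ drawn independently of the learner. The *full run* presents the losses

$$\tfrac12(y_{j(t)},\ell_t),\qquad y_j=-e_j-(1-\gamma)\sum_{i>j}e_i.$$

The adversary follows the full run through phase $j^*$ and plays zero afterward. With probability $1/2$ it sets $j^*=J$, and otherwise it draws $j^*$ uniformly from $[J]$.

**Enforcing vertex coverage.** Let $L$ be the learner's expected linear swap regret against this adversary. Let $(x_t,p_t)$ be its strategies in the full run.

**Lemma 5.2.** *Either $L\ge\gamma^2T'/(8J)$, or*

$$\mathbb E\sum_{t\le T'}\|x_t-e_{j(t)}\|_1\le3\gamma T'.\tag{4}$$

*In both cases,*

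$$4L\ge\mathbb E\max_{v_1,\dots,v_J\in\mathcal K}\sum_{t\le T'}\Big\langle\ell_t,\;p_t-\sum_ix_{t,i}v_i\Big\rangle.\tag{5}$$

Under (4), the first component of the strategy reveals the phase. By (5), the learner must then compete with a different point of $\mathcal K$ in each phase. Theorem 5.1 follows by running an independent hard instance of external regret in each phase.

## 6 A matching lower bound for efficient learners

The formal version of Theorem 1.3 is as follows.

**Theorem 6.1.** *Suppose that one-way functions exist, and fix $\theta\in(0,1/2]$ and $\epsilon>0$. For all large $d$ there is a centrally symmetric polytope $\mathcal P_d\subset\mathbb R^d$, specified by a table of $\mathrm{poly}(d)$ bits, with the following properties.*

1. *It has at most $\exp(d^{2\theta}/2)$ vertices, so $\alpha(\mathcal P_d)\le d^\theta$.*
2. *Given the table, a deterministic polynomial-time algorithm optimizes any rational linear function over $\mathcal P_d$ exactly.*
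3. *For every polynomially bounded $T=T(d)\ge d^4$, there is an oblivious adversary against which every polynomial-size learner has $\mathbb E\,\mathsf{LinearSwapReg}_T\ge d^{3/4+\theta/2-\epsilon}\sqrt T$ for all large $d$. Another such adversary forces $\mathbb E\,\mathsf{Reg}_T\ge d^{1/4+\theta/2-\epsilon}\sqrt T$.*

The learner may depend arbitrarily on the table. The only secret is the adversary's randomness.

### 6.1 Hidden chains

**Definition 6.2.** A sequence of symmetric bodies $\mathcal K\subset\mathbb R^n$ has a *hidden chain of length $m=m(n)$* if polynomial-size circuits can sample a tuple $(v,u_1,\sigma_1,\dots,u_m,\sigma_m)$ with two properties.

- Always $v\in\mathcal K$, $u_i\in\mathcal K^\circ$, $\sigma_i\in\{\pm1\}$, and $\sigma_i\langle u_i,v\rangle\ge0.9$.
- For every family of randomized polynomial-size circuits $Y$ with values in $[-1,1]$, all large $n$, and all $i$,
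$$\big|\mathbb E[\sigma_i\,Y(u_1,\sigma_1,\dots,u_{i-1},\sigma_{i-1},u_i)]\big|\le0.01.$$

**Lemma 6.3.** *Suppose that $\mathcal K$ has a hidden chain of length $m$, and let $J$ and $T\ge J^3m$ be polynomially bounded. On $B_1^J\times\mathcal K$, oblivious adversaries force every polynomial-size learner to incur expected linear swap regret $\Omega(\sqrt{JmT})$ and expected external regret $\Omega(\sqrt{mT})$, respectively.*

The core of the proof is a polytope that has a long hidden chain, few vertices, and an optimization algorithm.

**Proposition 6.4.** *Suppose that one-way functions exist, and fix an integer $r\ge6$. For all large $n$ there is a symmetric polytope $\mathcal K_n\subset\mathbb R^n$, specified by $\mathrm{poly}(n)$ bits, that has at most $\exp(n^{3/r})$ vertices, admits exact linear optimization in polynomial time, and has a hidden chain of length $m\in[\sqrt n/(2\ln n),\sqrt n]$.*

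Theorem 6.1 follows by applying Lemma 6.3 to a power of $\mathcal K_n$.

### 6.2 The construction

Set

$$\lambda=\lfloor n^{1/r}\rfloor,\quad h=\lambda+1,\quad A=rh\lambda,\quad b=\big\lfloor(\sqrt n/\ln n)^{1/r}\big\rfloor,\quad m=b^r.$$

For large $n$ we have $h^r>n$, $m\ge\sqrt n/(2\ln n)$, and $Abr=O(n^{5/(2r)})\le m$.

**The code.** We use the code of Parvaresh and Vardy (2005), with the analysis of Guruswami et al. (2009). Let $\mathbb F$ be a finite field of characteristic two and size $\mathrm{poly}(n)$. Let $H\in\mathbb F[X]$ be irreducible of degree $\lambda$. Read $s\in\{0,1\}^\lambda$ as the coefficients of a polynomial $P_s$ of degree less than $\lambda$, and define

$$P_{s,i}=P_s^{\,h^i}\bmod H,\qquad C_s(x)=(P_{s,0}(x),\dots,P_{s,r-1}(x)).$$

**Lemma 6.5.** *Given $S\subseteq\mathbb F\times\mathbb F^r$ with $|S|\le n$, one can compute in polynomial time a list containing every $s$ for which $(x,C_s(x))\in S$ for more than $A$ values of $x$.*

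**The tree and its keys.** Take the complete $b$-ary tree of depth $r$, which has $m$ leaves. Number its nodes $0,\dots,M$ in preorder, with root $0$. Write $\mathrm{pa}(\nu)$ for the parent of $\nu$.

A *state* is a pair $(t,s)$ with $0\le t\le M$ and $s\in\{0,1\}^\lambda$. It assigns keys and signs to the nodes up to $t$ by

$$s_t=s,\qquad(s_{\nu-1},\sigma_\nu)=G(s_\nu)\quad(\nu=t,\dots,1).$$

Later keys thus determine earlier ones. For $\nu\le t$, the state $(\nu,s_\nu)$ assigns the same keys and signs to the nodes up to $\nu$.

**Nested codewords.** Let $\Omega_{r-1}=[b]$. For $i=r-1,\dots,1$, identify $\Omega_i$ with a subset of the smallest field $\mathbb F_i$ of characteristic two that is large enough, and set

$$\Omega_{i-1}=[b]\times\Omega_i\times\mathbb F_i^{\,r}.$$

Since $r$ is constant, $\Omega=\Omega_0$ has size $\mathrm{poly}(n)$.

A state determines a set $E_\nu\subseteq\Omega$ for every $\nu\le t$. For the root, let $I_0$ be the identity on $\Omega$ and $E_0=\Omega$. Suppose that $\nu$ is the $j$th child of its parent.

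- If $\nu$ has depth $i<r$, define $I_\nu:\Omega_i\to\Omega$ by $I_\nu(x)=I_{\mathrm{pa}(\nu)}(j,x,C_{s_\nu}(x))$, using the code over $\mathbb F_i$. Set $E_\nu=I_\nu(\Omega_i)$.
- If $\nu$ is a leaf, set $w_\nu=I_{\mathrm{pa}(\nu)}(j)$ and $E_\nu=\{w_\nu\}$.

The maps $I_\nu$ are injective, $E_\nu\subseteq E_{\mathrm{pa}(\nu)}$, and siblings have disjoint sets. Hence the points $w_\nu$ are distinct. Each $w_\nu$ depends only on the keys of the proper ancestors of $\nu$.

**Lemma 6.6.** *Given $S\subseteq\Omega$ with $|S|\le n$, one can compute in polynomial time a nonempty list of keys with the following property. For every state $(t,s)$ and every node $1\le\nu\le t$ with $|S\cap E_\nu|>A$, the list contains $s_\nu$.*

**Decoys.** For a state $(t,s)$, let

$$W_t=\{w_\nu:\nu\le t\text{ is a leaf}\},\qquad F_t=\{\mu:\mathrm{pa}(\mu)\le t<\mu\}.$$

The parent of each $\mu\in F_t$ lies on the path from the root to $t$, so $|F_t|\le br$. Let $\mathcal Z(t,s)$ be the set of $z\in\{0,\pm1\}^\Omega$ such that

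- **(Z1)** $z(w_\nu)=\sigma_\nu$ for every leaf $\nu\le t$; and
- **(Z2)** $\operatorname{supp}(z)\setminus W_t\subseteq\bigcup_{\mu\in F_t}Y_\mu$ for some sets $Y_\mu\subseteq E_{\mathrm{pa}(\mu)}$ with $|Y_\mu|\le A$.

In words, $z$ contains the chain up to $t$, together with $A$ arbitrary signed points for each unvisited subtree. Those points must lie in the codeword of the subtree's parent. Let $\mathcal Z$ be the union of these families over all states. Every $z\in\mathcal Z$ has $\|z\|_1\le m+Abr\le2m$.

The next lemma shows that keys which cannot be decoded from $S$ are not needed to reproduce $z$ on $S$.

**Lemma 6.7.** *Let $z\in\mathcal Z(t',s')$ and $S\subseteq\Omega$. Let $t$ be the last node in $\{1,\dots,t'\}$ with $|S\cap E_t|>A$, or $t=0$ if there is none. Then setting the entries of $z$ outside $S\cup W_t$ to zero gives a member of $\mathcal Z(t,s_t)$.*

**Embedding in $\mathbb R^n$.** It remains to reduce the dimension from $|\Omega|$ to $n$.

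**Lemma 6.8.** *There are vectors $a_w\in\{\pm1\}^n$, for $w\in\Omega$, and a positive rational $\tau=O(\sqrt{\ln n/n})$ such that*

1. *$|\langle a_w,a_{w'}\rangle|\le\tau n$ whenever $w\ne w'$; and*
2. *for every $g\in\mathbb R^n$, fewer than $n$ indices $w$ satisfy $|\langle a_w,g\rangle|>\tau n\|g\|_\infty$.*

The table consists of these vectors, $\tau$, the fields, and the irreducible polynomials. With $p(z)=\frac1n\sum_wz(w)a_w$, define

$$\mathcal K^+=\operatorname{conv}\bigcup_{z\in\mathcal Z}\Big(p(z)+\tau\,(2m-\|z\|_1)\,B_1^n\Big),\qquad\mathcal K_n=\operatorname{conv}(\mathcal K^+\cup-\mathcal K^+).\tag{6}$$

Deleting an entry of $z$ enlarges the ball in (6) by $\tau$. For a given objective, this makes up for the deleted entry unless it is one of the fewer than $n$ exceptions in Lemma 6.8. Lemmas 6.6 and 6.7 then reduce optimization to polynomially many states.

## 7 Conclusions and future research

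Linear swap regret costs at most a factor $O(\sqrt d)$ over external regret on every convex body, and this factor is optimal. If one-way functions exist, efficient learners pay a further factor of about $(\sqrt d/\rho)^{1/2}$ on some bodies, even with exact optimization and unlimited preprocessing.

Our bounds are tight as functions of $d$ and $\rho$. They do not give a formula for the minimax rate of each individual body, which remains open. Our hard polytopes are described by an algorithm, and we do not know whether a similar gap holds for polytopes with small extended formulations or for $0/1$ polytopes. Finally, the hardness here comes from external regret. Is there a body on which optimal external regret is tractable but optimal linear swap regret is not?

## A Further related work

Blum and Mansour (2007) use one external regret minimizer per vertex of the simplex. Lemma 3.3 replaces the vertices by a spanner and allows signed weights. Farina and Perdomo (2026) already showed that learning a superset of the relevant test functions suffices for $\Phi$-regret. Their linear swap regret bound, like that of Anagnostides et al. (2026), is Euclidean. The reductions of Dagan et al. (2024) and Peng and Rubinstein (2024) control full swap regret, but need a number of rounds exponential in the inverse accuracy.

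Hazan and Koren (2016) prove that online learning with $N$ experts needs about $\sqrt N$ time even with an optimization oracle. This is polynomial in the dimension of the experts problem. Weibel et al. (2026) and Aggarwal (2026) bound the regret achievable with a limited number of linear optimization calls, on hidden instances whose dimension grows with that number. In Theorem 6.1 the body is public and the learner may use any polynomial amount of time.

Blum (1994) used one-way functions to separate PAC learning from mistake-bound learning, and Bun (2020) extended the separation to no-regret learning. Our chain borrows their idea of examples that reveal the past but not the future. Their classes admit no efficient online learner at all. Here efficient $\sqrt T$ regret is always possible, and the work lies in making exact optimization easy with the optimal dimension. Masking a chain of nearly orthogonal vectors by a norm ball is inspired by lower bounds for parallel convex optimization (Nemirovski, 1994; Bubeck et al., 2019). Repeating each example with noisy labels, as in Lemma 6.3, is in the spirit of Ben-David et al. (2009).

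## B Omitted proofs

### B.1 Upper bounds

**Proof of Lemma 3.2.** Choose $x_1,\dots,x_{2D}\in\mathcal X$, with repetitions allowed, to maximize the determinant of $\Gamma=\sum_ix_ix_i^\top$. Since $\sum_ix_i^\top\Gamma^{-1}x_i=D$, some $i$ has $x_i^\top\Gamma^{-1}x_i\le1/2$. Replacing this point by $x\in\mathcal X$ multiplies the determinant by

$$(1-x_i^\top\Gamma^{-1}x_i)(1+x^\top\Gamma^{-1}x)+(x_i^\top\Gamma^{-1}x)^2.$$

This factor is at most $1$, so $x^\top\Gamma^{-1}x\le1$. The functions $c_j(x)=x_j^\top\Gamma^{-1}x$ satisfy $\sum_jc_j(x)x_j=x$ and $\sum_jc_j(x)^2=x^\top\Gamma^{-1}x$. ∎

**Proof of Lemma 3.3.** In the norm with unit ball $\mathcal Y$, we have $\|g_{t,i}\|\le\mathbb E_{\nu_t}|c_i(x)|$. Hence $\sum_i\|g_{t,i}\|^2\le1$, and in particular all the losses are admissible.

If $|U|\le1$ on $\mathcal X\times\mathcal Y$, then $U(x_i,\cdot)=\langle q_i,\cdot\rangle$ for some $q_i\in\mathcal Y^\circ$. By linearity, $U(x,y)=\sum_ic_i(x)\langle q_i,y\rangle$. Therefore

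$$\sum_t\mathbb E_{\nu_t}[U-U_t]=\sum_i\sum_t\langle g_{t,i},q_{t,i}-q_i\rangle,$$

which is at most the sum of the regrets of the copies. By adaptivity and Cauchy–Schwarz, that sum has expectation at most

$$R\,\mathbb E\sum_{i=1}^{2D}\Big(1+\sum_t\|g_{t,i}\|^2\Big)^{1/2}\le R\sqrt{2D(2D+T)}.\qquad∎$$

**Proof of Theorem 3.4.** Let $\Delta_t(u)=u(p_t,\ell_t)-u(\mathrm{br}(\ell_t^*),\ell_t^*)$. The bound on the duality gap gives $\Delta_t(u_t)\le1/T$. Thus

$$\mathsf{AppLoss}_T\le\sup_{u\in\mathcal U}\sum_t\Delta_t(u)\le1+\sup_{u\in\mathcal U}\sum_t\big(\Delta_t(u)-\Delta_t(u_t)\big).$$

For $u\in\mathcal U$, put $U(p,\ell)=\frac12(u(p,\ell)-u(0,\ell))$ and $U'(\ell,y)=y\,u(0,\ell)$. Since $0\in\mathcal P$, these bilinear forms are bounded by $1$ on $\mathcal Q\times\mathcal L$ and $\mathcal L\times[-1,1]$, respectively. Moreover,

$$\Delta_t(u)-\Delta_t(u_t)=4\,\mathbb E_{\nu_t}[U-U_t]+2\,\mathbb E_{\nu_t'}[U'-U_t'].$$

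Lemma 3.3 gives $\mathbb E\,\mathsf{AppLoss}_T\le1+(4R+6)\sqrt{2d(2d+T)}$. This is $O(R\sqrt{dT})$ for $T\ge d$. For $T<d$, use $\mathsf{AppLoss}_T\le2T\le2\sqrt{dT}$.

The spanners are stored as advice. Each round solves one bilinear game, computes one best response, and updates $4d$ learners. ∎

**Proof of Lemma 3.5.** Replacing $\psi(z)$ by $c\,\psi(z/c)$ for a suitable $c$, we may assume that $a_0=a_1=a$, where $a$ is the original $\sqrt{a_0a_1}$. Since $\psi\le\|\cdot\|+a$, every subgradient $p$ satisfies $\langle p,v\rangle\le\|v\|$ for all $v$, and so lies in $\mathcal K$.

Let

$$Z_t=-\sum_{s\le t}\ell_s,\qquad\eta_t=\Big(1+\sum_{s<t}\|\ell_s\|^2\Big)^{1/2},\qquad\psi_t(z)=\eta_t\psi(z/\eta_t).$$

Play $p_t\in\partial\psi_t(Z_{t-1})$. The second-difference bound and the subgradient inequality at $Z_{t-1}+\ell_t$ give

$$\psi_t(Z_t)\le\psi_t(Z_{t-1})-\langle\ell_t,p_t\rangle+a\|\ell_t\|^2/\eta_t.\tag{7}$$

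Convexity and $\psi(0)\le a$ give $\psi_{t+1}\le\psi_t+a(\eta_{t+1}-\eta_t)$. Telescoping, and using $\|Z_T\|\le\psi_T(Z_T)$, we obtain

$$\mathsf{Reg}_T\le a\eta_T+a\sum_t\|\ell_t\|^2/\eta_t\le3a\,\eta_{T+1}.$$

The last step uses $\eta_t^2\ge\sum_{s\le t}\|\ell_s\|^2$. ∎

**Proof of Lemma 3.6.** Write $[X]=\mathbb E\sum_t\|z_t\|^2$. By continuity and homogeneity, it suffices to prove (3) when all values of $\|z_t\|$ and the number $n_0=[X]$ are positive integers.

Replace step $t$ by a simple random walk with steps $\pm z_t/\|z_t\|$, stopped on reaching $\pm z_t$. Its exit sign is fair, and its expected duration is $\|z_t\|^2$. The concatenated walk has expected length $n_0$, and its endpoint is distributed as $X$.

Cut this walk into blocks of $n_0$ steps, padding the last one with zeros. Conditionally on the past, each block that is started has expected norm at most $\mathfrak R_{n_0}\le\alpha\sqrt{n_0}$. The expected number of blocks is at most $2$. The triangle inequality gives (3).

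Now define

$$\psi(z)=\sup_X\big\{\mathbb E\|z+X\|-\alpha[X]\big\},$$

where $X$ ranges over dyadic martingales. This function is convex. Taking $X=0$ gives $\psi(z)\ge\|z\|$, and (3) gives $\psi(z)\le\|z\|+\alpha$. Prepending a step $\pm v$ to near-optimal martingales for $z+v$ and $z-v$ shows that

$$\psi(z)\ge\tfrac12\big(\psi(z+v)+\psi(z-v)\big)-\alpha\|v\|^2.$$

Apply Lemma 3.5 with $a_0=\alpha$ and $a_1=2\alpha$. ∎

**Proof of Lemma 3.7.** The advice consists of $\alpha$ and a spanner $y_1,\dots,y_{2d}$ of $\mathcal K^\circ$. Let $\zeta=\sum_jg_jy_j$ with independent standard Gaussians $g_j$, and set $\psi(z)=\mathbb E\|z+\zeta\|$.

Consider the martingale that uses each $y_j$ exactly $k$ times. By (1), its expected norm is at most $\alpha\sqrt{2dk}$. Dividing by $\sqrt k$ and applying the central limit theorem gives $\mathbb E\|\zeta\|\le\alpha\sqrt{2d}$. So we may take $a_0=\alpha\sqrt{2d}$.

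The gradient $\nabla\psi(z)$ is the expected maximizer of $\langle p,z+\zeta\rangle$ over $p\in\mathcal K$. Fix $v$ with $\|v\|=1$. Shifting $z$ by $xv$ amounts to shifting the Gaussian vector by $x\,(c_j(v))_j$, which has Euclidean length at most $|x|$. By Pinsker's inequality, this changes its law by at most $|x|/2$ in total variation. Since $|\langle p,v\rangle|\le1$ on $\mathcal K$, the function $x\mapsto\langle\nabla\psi(z+xv),v\rangle$ is $1$-Lipschitz. So we may take $a_1=1$, and Lemma 3.5 gives the claimed rate.

To implement the learner, estimate each gradient by averaging $2dT^2$ independent oracle answers. The error $e$ satisfies

$$\mathbb E\max_{\ell\in\mathcal K^\circ}\langle\ell,e\rangle\le\mathbb E\Big(\sum_j\langle y_j,e\rangle^2\Big)^{1/2}\le1/T.$$

Sampling therefore adds at most $1$ to the expected regret, even if $\ell_t$ depends on $p_t$. Finite precision is also harmless. The expectation of a $\delta$-approximate maximizer is a $\delta$-subgradient, which adds only $\delta$ to (7). ∎

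**Proof of Theorem 4.1.** We may assume that $f(\mathcal P)$ spans $\mathbb R^D$. Run (2) on $f(\mathcal P)\times\mathcal L$, where $|U_t|\le\sqrt{2D}$. In round $t$, find a finitely supported distribution of forecasts $\ell^*\in\mathcal L$ such that

$$\mathbb E\,U_t\big(f(\mathrm{br}(\ell^*)),\,\ell-\ell^*\big)\le1/T\qquad\text{for all }\ell\in\mathcal L.$$

This is an expected variational inequality (Zhang et al., 2025b). To solve it, run gradient ascent over $\mathcal L$ in John's position, presenting the linear reward $U_t(f(\mathrm{br}(\ell^*)),\cdot)$ at the iterate $\ell^*$. By the regret bound, the uniform distribution over $\mathrm{poly}(D,T)$ iterates is a solution.

Play the law $\mu_t$ of $p=\mathrm{br}(\ell^*)$, and let $\nu_t$ be the law of $(f(p),(\ell_t-\ell^*)/2)$. Then $\mathbb E_{\nu_t}U_t\le1/(2T)$.

For $\phi\in\Phi^f$, there is a bilinear form with $U(f(p),\ell)=\frac12\langle\ell,p-\phi(p)\rangle$, and it is bounded by $1$. Since $p$ is a best response to $\ell^*$,

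$$\mathbb E\langle\ell_t,p-\phi(p)\rangle\le\mathbb E\langle\ell_t-\ell^*,p-\phi(p)\rangle=4\,\mathbb E_{\nu_t}U.$$

By Lemma 3.3, the expected regret is at most $2+4R\sqrt{2D(2D+T)}$. For $T<D$, use the trivial bound $2T$. ∎

### B.2 The lower bound for unrestricted learners

**Proof of Lemma 5.2.** Let $L_j$ be twice the expected linear swap regret conditional on $j^*=j$. The factor two undoes the scaling of the losses. Linear swap regret is nonnegative, so $L_J\le4L$ and $\sum_jL_j\le4JL$.

The map $(x,p)\mapsto(x,\sum_ix_iv_i)$ sends $B_1^J\times\mathcal K$ into itself, because $\mathcal K$ is symmetric and convex. This proves (5).

Next, define

$$X_j=\mathbb E\sum_{t:\,j(t)=j}x_{t,j},\qquad B_j=\mathbb E\sum_{t:\,j(t)=j}\ \sum_{i>j}x_{t,i}.$$

Consider the linear deviation that sends $e_i$ to $e_{\min(i,j)}$ and leaves $p$ unchanged. It gains nothing before phase $j$, since all coordinates $i\ge j$ then have equal losses. In phase $j$ it gains $\gamma B_j$. Hence $\gamma B_j\le L_j$.

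The deviation $(x,p)\mapsto(e_J,p)$ in the full run gives

$$(1-\gamma)T'-\sum_j\big(X_j+(1-\gamma)B_j\big)\le L_J.$$

Combining these inequalities,

$$T'-\sum_jX_j\le\gamma T'+4L+\frac{1-\gamma}{\gamma}\,4JL\le\gamma T'+\frac{4JL}{\gamma}.$$

Every $x\in B_1^J$ satisfies $\|x-e_j\|_1\le2(1-x_j)$. The left side of (4) is therefore at most $2\gamma T'+8JL/\gamma$, which gives the stated alternative. ∎

**Proof of Theorem 5.1.** Write $\alpha=\alpha(\mathcal K)$. We first show that for every large $n$, some dyadic martingale with $n$ steps in $\mathcal K^\circ$ has expected norm at least $\alpha\sqrt n/8$.

By (1), there is such a martingale of some length $n_0$ with expected norm at least $\alpha\sqrt{n_0}/4$. For odd $k$, repeat each of its vectors $k$ times with fresh signs, and branch according to their majority. Given all the majorities, each block of signs has a sum whose mean is its majority times a common constant. That constant is at least $\sqrt{k/2}$, by Khintchine's inequality. By Jensen's inequality, the new martingale has expected norm at least $\alpha\sqrt{kn_0/2}\,/4$. For $n\ge4n_0$, choose an odd $k$ with $n/2\le kn_0\le n$ and pad with zeros.

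Now let $n=\lfloor T/J\rfloor$, $T'=Jn$, and $\gamma=1/6144$. In each phase, let the $\ell_t$ be the increments of an independent copy of this martingale. The first alternative of Lemma 5.2 is linear in $T$, and so proves the theorem for large $T$.

Otherwise (4) holds. The vectors $\delta_t=x_t-e_{j(t)}$ then satisfy $\mathbb E\sum_t\|\delta_t\|_2^2\le6\gamma T'$. Since $\mathbb E\langle\ell_t,p_t\rangle=0$, inequality (5) gives

$$4L\ge\sum_i\mathbb E\Big\|\sum_tx_{t,i}\ell_t\Big\|\ge\frac{\alpha J\sqrt n}{8}-\sum_i\mathbb E\Big\|\sum_t\delta_{t,i}\ell_t\Big\|.$$

Given the learner's randomness, each $\sum_t\delta_{t,i}\ell_t$ is a dyadic martingale. By (3), Jensen's inequality, and Cauchy–Schwarz, the last sum is at most $2\alpha\sqrt{6\gamma JT'}=\alpha\sqrt{JT'}/16$. Thus $L\ge\alpha\sqrt{JT'}/64$. ∎

### B.3 The lower bound for efficient learners

**Proof of Lemma 6.3.** Let $n_0=\lfloor T/(Jm)\rfloor$ and $T'=Jmn_0\ge T/2$. Choose a power of two $\beta$ with $1/80\le\beta\sqrt{n_0}\le1/40$.

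Sample $J$ independent chains $(v_j,(u_{j,i},\sigma_{j,i})_{i\le m})$. Divide phase $j$ into $m$ epochs of $n_0$ rounds. In each round of epoch $i$, set $\ell_t=-\xi_tu_{j,i}$, where $\xi_t$ is a fresh sign with mean $\beta\sigma_{j,i}$. Use this sequence in Lemma 5.2, with $\gamma=0.1$.

Fix a round $t$ of the full run, and write $u=u_{j,i}$ and $\sigma=\sigma_{j,i}$. We claim that

$$\mathbb E[\sigma\langle u,p_t\rangle]\le0.05.\tag{8}$$

Replace the earlier signs $\xi_s$ of the current epoch by fair signs. Each has Kullback–Leibler divergence at most $\beta^2$ from a fair sign. By Pinsker's inequality, the expectation in (8) changes by at most $2\beta\sqrt{n_0/2}<0.04$.

After this replacement, a polynomial-size circuit can compute $\langle u,p_t\rangle$ from $(u_{j,1},\sigma_{j,1},\dots,u_{j,i})$. It samples the earlier chains and noise signs, and simulates the learner. Definition 6.2 bounds the resulting expectation by $0.01$. Since the circuits are nonuniform, we may hardwire the worst round, so (8) holds for all $t$ simultaneously.

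We also have $\sigma\langle u,\sum_kx_{t,k}v_k\rangle\ge0.9-\|x_t-e_j\|_1$. Averaging over the fresh sign $\xi_t$ gives

$$\mathbb E\Big\langle\ell_t,\;p_t-\sum_kx_{t,k}v_k\Big\rangle\ge\beta\big(0.85-\mathbb E\|x_t-e_j\|_1\big).$$

If (4) holds, then (5) yields $4L\ge0.55\,\beta T'=\Omega(\sqrt{JmT})$. Otherwise $L\ge T'/(800J)$, which is also $\Omega(\sqrt{JmT})$ because $T\ge J^3m$.

For external regret, use one chain, take $n_0=\lfloor T/m\rfloor$ with the corresponding $\beta$, and put zero loss on $B_1^J$. The proof of (8) is unchanged. The expected regret against $v_1$ is at least $0.85\,\beta mn_0=\Omega(\sqrt{mT})$. ∎

**Proof of Lemma 6.5.** Since $h^r>n$, linear algebra finds a nonzero $Q\in\mathbb F[Z_0,\dots,Z_{r-1}]$, of degree less than $h$ in each variable, with $Q(y)=0$ for all $(x,y)\in S$.

The polynomial $Q(P_{s,0}(X),\dots,P_{s,r-1}(X))$ has degree less than $A$. If $s$ has more than $A$ agreements with $S$, this polynomial is therefore zero. Reducing modulo $H$ shows that $P_s$ is a root, in the field $\mathbb F[X]/(H)$, of

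$$Q^*(Z)=Q(Z,Z^h,\dots,Z^{h^{r-1}}).$$

Distinct monomials of $Q$ give distinct powers of $Z$. So $Q^*$ is nonzero, and its degree is less than $h^r=O(n)$. In characteristic two, its roots can be found in deterministic polynomial time (Berlekamp, 1970). Output those with coefficients in $\{0,1\}$. ∎

**Proof of Lemma 6.6.** For each depth $1\le i<r$, map $S$ into $\Omega_{i-1}$ by taking the middle component $i-1$ times. Then discard the first component. This produces a set $S_i\subseteq\mathbb F_i\times\mathbb F_i^r$ of size at most $n$, without using any key.

If $\nu$ has depth $i$, this map sends $I_\nu(x)$ to $(x,C_{s_\nu}(x))$. Hence $|S\cap E_\nu|>A$ implies that Lemma 6.5, applied to $S_i$, lists $s_\nu$. A leaf has $|E_\nu|=1\le A$, so it never satisfies the hypothesis. Return the union of the lists, together with the all-zero key. ∎

**Proof of Lemma 6.7.** All keys and sets below are those of the state $(t',s')$. Condition (Z1) is inherited. Let $(Y_\mu)_{\mu\in F_{t'}}$ witness (Z2) for $z$. For $\mu\in F_t$, define

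$$Y'_\mu=\begin{cases}Y_\mu&\text{if }\mu>t',\\ S\cap E_\mu&\text{if }\mu\le t'.\end{cases}$$

In the first case $\mu\in F_{t'}$, so $Y_\mu$ is defined. In the second case $t<\mu\le t'$, so $|Y'_\mu|\le A$ by the choice of $t$. In both cases $Y'_\mu\subseteq E_{\mathrm{pa}(\mu)}$.

These sets cover $S\cap E_\nu$ for every node $\nu$ with $t<\nu\le t'$. Indeed, let $\mu$ be the first node exceeding $t$ on the path from the root to $\nu$. Then $\mu\in F_t$, $\mu\le t'$, and $E_\nu\subseteq E_\mu$.

Now take $w\in(S\cap\operatorname{supp}z)\setminus W_t$. If $w\in W_{t'}$, then $w\in E_\nu$ for a leaf $t<\nu\le t'$, so $w$ is covered. Otherwise $w\in Y_\mu$ for some $\mu\in F_{t'}$. Let $\pi=\mathrm{pa}(\mu)$, so that $\pi\le t'<\mu$.

- If $\pi\le t$, then $\mu\in F_t$ and $Y'_\mu=Y_\mu$ contains $w$.
- If $\pi>t$, then $w\in S\cap E_\pi$ with $t<\pi\le t'$, so $w$ is covered.

This proves (Z2) for the state $(t,s_t)$. ∎

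**Proof of Lemma 6.8.** Draw the vectors uniformly and independently. Choose a rational $\tau=O(\sqrt{\ln n/n})$ with $e^{-\tau^2n/2}\le1/(8|\Omega|^2)$. By Hoeffding's inequality, the first property fails with probability at most $1/8$.

If the second property fails, there are $n$ distinct indices $w$ and signs $\epsilon_w$ with $\|\sum_w\epsilon_wa_w\|_1>\tau n^2$. Equivalently, $\langle\sum_w\epsilon_wa_w,g\rangle>\tau n^2$ for some $g\in\{\pm1\}^n$. For fixed indices, signs, and $g$, this inner product is a sum of $n^2$ independent fair signs. A union bound limits the failure probability to

$$(2|\Omega|)^n\,2^n\,e^{-\tau^2n^2/2}\le1/2.$$

So both properties hold with positive probability. ∎

**Proof of Proposition 6.4.** We verify the three properties for the polytope (6). It is full-dimensional because $0\in\mathcal Z(0,s)$.

*Few vertices.* A member of $\mathcal Z$ is specified by a state and at most $Abr$ signed points. So the number of vertices is at most

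$$4n\,(M+1)\,2^\lambda\,(2|\Omega|+1)^{Abr}.$$

The logarithm of this number is $O(n^{5/(2r)}\ln n)$, which is at most $n^{3/r}$ for large $n$.

*Optimization.* It suffices to optimize over $\mathcal K^+$, once for $g$ and once for $-g$. From (6),

$$\max_{p\in\mathcal K^+}\langle g,p\rangle=2m\tau\|g\|_\infty+\max_{z\in\mathcal Z}\sum_w\Big(z(w)\frac{\langle a_w,g\rangle}{n}-\tau\|g\|_\infty|z(w)|\Big).\tag{9}$$

Compute $S=\{w:|\langle a_w,g\rangle|>\tau n\|g\|_\infty\}$. It has fewer than $n$ elements, by Lemma 6.8. Every summand in (9) with $w\notin S$ is nonpositive, so deleting such entries of $z$ never lowers the objective.

By Lemma 6.7, the maximum is therefore attained in some $\mathcal Z(t,s)$ with $t=0$ or $|S\cap E_t|>A$. In the first case the family does not depend on $s$. In the second case $s$ is on the list of Lemma 6.6. It is thus enough to try every $t\le M$ with every key on that list. Each such pair is a valid state, so the keys need no verification.

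For a fixed state, the entries on $W_t$ are prescribed. Including a point $w\in S\setminus W_t$ with its best sign earns $|\langle a_w,g\rangle|/n-\tau\|g\|_\infty$. Give each $\mu\in F_t$ a supply of $A$ slots, usable by the points of $E_{\mathrm{pa}(\mu)}$. Condition (Z2) says exactly that the included points can be matched to distinct slots. A maximum-weight bipartite matching thus finds the best $z$ for this state.

Take the best $z$ over all states tried. Adding the best vertex of its $\ell_1$ ball to $p(z)$ gives an exact maximizer.

*The hidden chain.* For large $n$ we have $2m\tau\le1/20$. The first part of Lemma 6.8 gives

$$|\langle a_w,p(z)\rangle-z(w)|\le\tau\|z\|_1.$$

The ball in (6) contributes at most $\tau(2m-\|z\|_1)$ more. Hence $|\langle a_w,p\rangle|\le21/20$ for all $w\in\Omega$ and $p\in\mathcal K_n$.

Draw $s$ uniformly and consider the state $(M,s)$. Its family consists of a single vector $z$, with $z(w_\nu)=\sigma_\nu$ at the leaves. Let $v=p(z)$. The chain lists the $m$ leaves in order, with signs $\sigma_\nu$ and vectors $u_\nu=\frac{20}{21}a_{w_\nu}$. Then $v\in\mathcal K_n$, $u_\nu\in\mathcal K_n^\circ$, and

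$$\sigma_\nu\langle u_\nu,v\rangle\ge19/21>0.9.$$

The chain can be sampled in polynomial time given the table.

The pair $(s_{\nu-1},\sigma_\nu)$ arises from a uniform seed by at most $M$ applications of $G$. Replacing their outputs by uniform strings, one at a time, shows that this pair is computationally indistinguishable from uniform. Here we use that $n$ and $M$ are polynomial in $\lambda$.

The key $s_{\nu-1}$ efficiently determines all the earlier vectors and signs of the chain. It also determines $u_\nu$, because every proper ancestor of $\nu$ precedes $\nu$. So any polynomial-size circuit with these inputs and values in $[-1,1]$ has negligible correlation with $\sigma_\nu$. ∎

**Proof of Theorem 6.1.** We may assume that $\epsilon<\theta$. Set

$$r=\lceil6/\epsilon\rceil,\qquad k=\lceil d^{2\theta-\epsilon}\rceil,\qquad n=\lfloor d/(2k)\rfloor,\qquad J=d-kn,$$

and let $\mathcal P_d=B_1^J\times\mathcal K_n^{\,k}$. For large $d$ we have $J\ge d/2$ and $n\ge d^\epsilon/8$. In particular, anything polynomial in $d$ is polynomial in $n$.

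Linear optimization decomposes over the factors, which proves property 2. The logarithm of the number of vertices is at most

$$\ln(2d)+kn^{3/r}\le\ln(2d)+2d^{2\theta-\epsilon/2}\le d^{2\theta}/2,$$

which proves property 1.

Place independent hidden chains in the $k$ factors of $\mathcal K_n^k$ and concatenate them. The result is a hidden chain, since a predictor for one factor can sample the others itself. Its length satisfies

$$d\ \ge\ km\ =\ \Omega\big(\sqrt{kd}/\ln d\big)\ =\ \Omega\big(d^{1/2+\theta-\epsilon/2}/\ln d\big).$$

Thus $T\ge d^4\ge J^3km$, and Lemma 6.3 applies. For large $d$, its two bounds $\Omega(\sqrt{JkmT})$ and $\Omega(\sqrt{kmT})$ exceed $d^{3/4+\theta/2-\epsilon}\sqrt T$ and $d^{1/4+\theta/2-\epsilon}\sqrt T$, respectively. This proves property 3. ∎
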